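# ε-Boost Can Approach the Maximum Margin at Rate 1/n

Claude

*Autonomous unpublished manuscript*

## Abstract

ε-Boost is the forward stagewise scheme that adds a fixed step $\varepsilon$ to the coefficient of one weak hypothesis per round. Xi and Xiang showed that, with the exponential loss, its margin after $n$ rounds on $m$ examples is within $\varepsilon+\ln m/(n\varepsilon)$ of the maximum margin $\theta^*$. At best this is of order $\sqrt{\ln m/n}$. We keep the scheme and change only the weights on the examples. The resulting algorithm, ε-Boost.repeat, has margin at least $\theta^*-\tilde O(\gamma)/n$ after every round $n$. Here $\gamma$ is the factorization norm of the matrix of returned hypotheses, and $\tilde O$ hides powers of $\ln(mn)$. We always have $\gamma\le\sqrt m$, and $\gamma=O(\sqrt d\ln m)$ for stumps on $d$ features. The algorithm needs no knowledge of $\theta^*$, $\gamma$ or $n$, and the bound contains no condition number. We also prove that, up to logarithmic factors, no booster with equal steps has a better guarantee.

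## 1 Introduction

Boosting builds a voting classifier from weak hypotheses, and the smallest margin of the vote is a standard measure of its quality. The simplest way to build the vote is ε-Boost. Every hypothesis returned by the weak learner enters with the same step $\varepsilon$, and no coefficient is ever decreased. The classifiers along the path are therefore nested unweighted votes, and training can be stopped at any time.

Xi and Xiang [1, Theorem 2] studied ε-Adaboost, which weights the examples by the exponential loss. They gave the margin bound $\theta^*-\varepsilon-\ln m/(n\varepsilon)$, so precision $\nu$ takes $O(\nu^{-2}\ln m)$ rounds. Small steps were also analyzed by Zhang and Yu [2]. The rates of Telgarsky [3], of Freund, Grigas and Mazumder [4], and of Rätsch and Warmuth [5] have the same dependence on $\nu$. For unstructured classes and $n$ below a constant times $m$, a square-root rate is unavoidable [6, 7]. These lower bounds say nothing about longer runs, or about classes such as stumps.

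We show that in both cases ε-Boost can be made quadratically faster: precision $\nu$ takes $\tilde O(\gamma/\nu)$ rounds. The norm $\gamma$ equals the hereditary discrepancy of the hypotheses up to logarithmic factors [8]. To our knowledge, the best previously published guarantee for a stagewise booster that does not depend on the conditioning of the data is the square-root rate.

Faster methods are known when the coefficients may be chosen freely afterwards. Cutting-plane methods need $\tilde O(m\ln(1/\nu))$ calls [9]. Bullins et al. [10] and Martínez-Rubio and Guzmán [11] obtain the rate $\tilde O(1/n)$ for minimizing Euclidean-Lipschitz functions on the $L_1$ ball, and SparsiBoost [7] shrinks a finished vote by discrepancy minimization. Such methods can discard an unhelpful answer, which ε-Boost cannot do. If we ran a cutting-plane method inside ε-Boost and charged a constant for each exploratory call, we would get only $\tilde O(m)/n$. The closest result on equal weights is the herding algorithm of Harvey and Samadi [12]. It orders points by discrepancy, but it is given all the points and the target mean in advance.

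Our main step is an exploration rule under which no answer needs to be discarded: the returned hypotheses always admit a good vote with *nearly equal* coefficients (Lemma 2.2). The rule averages Gaussian-perturbed minimizers, an idea taken from perturbed-leader algorithms [13] and from [11]. It also uses a variance correction of the kind familiar from second-order regret bounds [14].

The two supporting lemmas are not claimed as new. We recall an online factorization theorem like Lemma 2.1 from Nikolov, Tang and Ullman [15], and its matrix square root comes from AdaGrad [16]. Lemma 2.3 combines standard discrepancy arguments [12, 17, 18]. We prove both.

Section 2 fixes the model. Section 3 states the margin bound and its three ingredients. Section 4 gives the algorithm and proves the bound. Section 5 gives lower bounds, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 ε-Boost and the Factorization Norm

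We have examples $(\mathbf x_i,y_i)$, $i=1,\dots,m$, with $y_i\in\{-1,+1\}$, and a finite class $\mathcal H$ of hypotheses with values in $[-1,1]$. The *margin vector* of $h$ is $a(h)=(y_ih(\mathbf x_i))_{i\le m}$. Its *edge* under a distribution $p$ in the simplex $\mathcal P^m$ is $\langle p,a(h)\rangle$.

The booster reaches $\mathcal H$ only through a *weak learner*, a fixed function that maps each $p$ to a hypothesis with edge at least $\theta^*$. By Theorem 1 below, the largest-edge rule of [1] with fixed tie-breaking is such a function. In particular, submitting a distribution again returns the same hypothesis.

An *ε-Boost algorithm* starts with all coefficients equal to zero and repeats the following round:

1. Choose a distribution $p\in\mathcal P^m$.
2. Obtain a hypothesis $h$ from the weak learner.
3. Add $\varepsilon$ to the coefficient of $h$.

In [1] the distribution is the normalized gradient of a loss. We allow it to depend on the whole history. If the first $n$ rounds return $h_1,\dots,h_n$, the normalized margin is

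$$\theta_n=\min_i\frac1n\sum_{j=1}^n a_i(h_j).$$

The *factorization norm* $\gamma_2(A)$ of a matrix is the least $g$ such that $A=UV$, where the rows of $U$ have Euclidean norm at most $g$ and the columns of $V$ have Euclidean norm at most 1. We use the following standard facts [8].

- $\gamma_2$ is a norm. It does not increase when rows or columns are deleted, repeated or negated.
- $\gamma_2(A\circ B)\le\gamma_2(A)\gamma_2(B)$, where $\circ$ is the entrywise product.
- $\gamma_2(A)$ is at most the largest Euclidean norm of a column, and at most that of a row.
- If every column $v$ of $A$ satisfies $vv^\top\preceq\Sigma$, then $\gamma_2(A)^2\le\max_i\Sigma_{ii}$.

For a list of vectors, $\gamma_2$ refers to the matrix with those columns. We put

$$\gamma^{(n)}=\max\{1,\ \gamma_2(a(h_1),\dots,a(h_n))\}.$$

Vector inequalities are entrywise. For $N$ a power of two, the *dyadic intervals* are the sets $\{j2^k+1,\dots,(j+1)2^k\}\subseteq\{1,\dots,N\}$. Let $\lambda=1+\log_2N$. Each index lies in $\lambda$ dyadic intervals, and each initial segment is a disjoint union of at most $\lambda$ of them.

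## 3 Margin Analysis

**Theorem 1** (von Neumann). *The maximum margin equals the smallest achievable best edge:*

$$\theta^*:=\max_{\alpha\in\mathcal P^{|\mathcal H|}}\min_i\sum_h\alpha_ha_i(h)=\min_{p\in\mathcal P^m}\max_{h\in\mathcal H}\langle p,a(h)\rangle .$$

Our main result bounds how quickly ε-Boost can approach this value.

**Theorem 2.** *There is an absolute constant $C$ such that, for every sample, hypothesis class and weak learner, ε-Boost.repeat satisfies*

$$\theta_n\ \ge\ \theta^*-\frac{C\,\gamma^{(n)}\ln^6(2n)\ln^2(2mn)}{n}\qquad\text{for all }n\ge1. \tag{1}$$

The proof uses three lemmas. The first learns the geometry of the hypotheses as they arrive.

**Lemma 2.1.** *Let $N$ be a power of two and let $g\ge1$ be given. Suppose at most $N$ vectors $v_1,v_2,\ldots\in\mathbb R^M$ with $\gamma_2(v_1,v_2,\dots)\le g$ arrive one at a time. Then one can construct matrices $0=\Sigma_0\preceq\Sigma_1\preceq\cdots$, with $\Sigma_t$ depending only on $v_1,\dots,v_t$, such that*

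$$v_tv_t^\top\preceq\Sigma_t,\qquad \max_i(\Sigma_t)_{ii}\le\Gamma^2, \tag{2}$$

*where $\Gamma=4g\lambda^2(1+\log_2M)$.*

*Proof.* A matrix square root controls the average diagonal entry, and rows that exceed a threshold are passed to a new copy of the construction. See Appendix A.1. □

The second lemma is the exploration rule. Fix $N\ge4$, $0<\beta\le1$ and $\Gamma\ge1$, and put

$$\sigma=\frac{90\sqrt{\ln N}}{\beta},\qquad\eta=\frac1{\sigma\Gamma}.$$

Given vectors $v_1,\dots,v_t\in\mathbb R^M$, define for $z\in\mathbb R^M$

$$F_t(z)=\min_{w\in\mathcal P^M}\Big\{\langle z,w\rangle+\frac1\eta\sum_iw_i\ln w_i+\sum_{s\le t}\big(\langle v_s,w\rangle+\beta|\langle v_s,w\rangle|\big)\Big\}. \tag{3}$$

The minimizer $w_t(z)$ is unique and has positive entries. Let $Z_t$ be Gaussian with covariance $\sigma^2\Sigma_t$ and mean $(\sigma^2+45)\eta\operatorname{diag}\Sigma_t$. The point used at step $t$ is

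$$\bar w_t=\mathbb E\,w_{t-1}(Z_{t-1}). \tag{4}$$

It is a deterministic function of the past.

**Lemma 2.2.** *Suppose that the vectors $v_t\in[-2,2]^M$ and the matrices $0=\Sigma_0\preceq\Sigma_1\preceq\cdots$ satisfy (2), and that $\langle v_t,\bar w_t\rangle\ge-2/N$ at every step. Then for each $t\le N$ there are $c_1,\dots,c_t\in[1-\beta,1+\beta]$ with*

$$\sum_{s\le t}c_sv_s\ge-\Omega\mathbf 1,\qquad\Omega=\sigma\Gamma(2+\ln M).$$

*Proof.* The absolute values in (3) pay for the second-order loss of each step, so $\mathbb EF_t(Z_t)$ decreases by at most $6/N$ per step. See Appendix A.2. □

The third lemma turns real coefficients into a sequence of equal steps.

**Lemma 2.3.** *Let $b_1,\dots,b_r\in\mathbb R^m$ satisfy $\gamma_2(b_1,\dots,b_r)\le g$, and put $D=5g\sqrt{2\ln(4m)}$.*

*(a) For every integer $k$ and $x\in[k,k+1]^r$ there is $\hat x\in\{k,k+1\}^r$ with $\|\sum_s(\hat x_s-x_s)b_s\|_\infty\le D$.*

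*(b) The vectors can be ordered so that every partial sum is within $2D\lceil\log_2r\rceil$, in the maximum norm, of $\rho\sum_sb_s$ for some $\rho\in[0,1]$.*

*Proof.* Both parts follow from Banaszczyk's theorem. See Appendix A.3. □

Theorem 2 is proved in Section 4. We first record what it gives for common classes.

**Corollary 2.1.** *After every round $n$, the gap $\theta^*-\theta_n$ of ε-Boost.repeat is at most*

- *$\tilde O(\sqrt{\min(m,n)}\,/n)$ for any class;*
- *$\tilde O(\sqrt s/n)$ if each hypothesis is nonzero on at most $s$ examples;*
- *$\tilde O(d^{k/2}/n)$ for axis-parallel decision trees of fixed depth $k$ on $d$ features, hence $\tilde O(\sqrt d/n)$ for stumps.*

*Proof.* The first two cases follow from the row and column bounds on $\gamma_2$.

For the third, sort the examples along each feature and put $\ell=1+\lceil\log_2m\rceil$. A threshold test selects a disjoint union of at most $\ell$ dyadic blocks of one order, and each example lies in at most $d\ell$ blocks. So the indicator matrix of all tests and their complements has norm at most $1+\ell\sqrt d$. A tree is a combination of $2^k$ products of $k$ such indicators, with coefficients in $[-1,1]$. Hence $\gamma^{(n)}\le(2+2\ell\sqrt d)^k$. □

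Most of the logarithms in (1) pay for adapting to $\gamma^{(n)}$ and for covering every $n$. Without these requirements, one pass suffices.

**Corollary 2.2.** *For every $T\ge4$ there is an ε-Boost algorithm that stops after $n\in[T,2T]$ rounds with $\theta_n\ge\theta^*-O(\sqrt{m\ln T}\,\ln(2m))/n$.*

*Proof.* Use (4) with $M=m$, $N=T$, $\beta=1/3$, $\Gamma=2\sqrt m$, and $\Sigma_t=4mI$ for $t\ge1$. Submit $\bar w_t$, receive the margin vector $a_t$, and set $v_t=a_t-\langle\bar w_t,a_t\rangle\mathbf 1$. Then $v_t\le a_t-\theta^*\mathbf 1$.

After $T$ steps, Lemma 2.2 gives coefficients with $\frac32c_t\in[1,2]$. Round them to $\{1,2\}$ by Lemma 2.3(a), applied to the $v_t$. Finally, resubmit each $\bar w_t$ whose rounded coefficient is 2. The total of $a-\theta^*\mathbf 1$ over all rounds is at least $-(\frac32\Omega+D)\mathbf 1$, with $D=10\sqrt{2m\ln(4m)}$. □

## 4 New Algorithm ε-Boost.repeat

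The coefficients of Lemma 2.2 are known only in hindsight and change with $t$, whereas ε-Boost can only add weight. We resolve this by correcting the vote whenever a dyadic interval of exploration steps ends. A correction over an interval of length $2^k$ brings each of its hypotheses to $k$ or $k+1$ copies. Later corrections therefore never need to remove a copy.

The algorithm runs in blocks with parameters $N$ and $g$, starting from $N=4$ and $g=1$. One block is as follows.

1. Put $\lambda=1+\log_2N$ and $\beta=1/(2\lambda+1)$. Index the coordinates of $\mathbb R^M$ by pairs $(i,I)$ of an example and a dyadic interval, so $M=m(2N-1)$. Start the construction of Lemma 2.1 with the bound $2g\sqrt\lambda$, and use its $\Gamma$ in (3).

2. For $t=1,\dots,N$:
   - **Explore.** Play a round with $p_t(i)\propto\sum_{I\ni t}\bar w_t(i,I)$. Let $a_t$ be the margin vector returned, and put $b_t=a_t-\langle p_t,a_t\rangle\mathbf 1$.
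   - **Check.** If the norm $\gamma_2$ of all margin vectors returned so far exceeds $g$, raise $g$ to the least power of two that bounds it and start a new block.
   - **Update.** Put $v_t(i,I)=b_t(i)$ if $t\in I$, and $v_t(i,I)=0$ otherwise. Compute $\Sigma_t$, and take $c_1,\dots,c_t$ from Lemma 2.2.
   - **Repeat.** Correct each dyadic interval $I$ of length $2^k\ge2$ that ends at $t$, shortest first. To do so, round the numbers $(k+\frac12)c_s$, $s\in I$, to $\hat x_s\in\{k,k+1\}$ by Lemma 2.3(a), applied to the $b_s$. Then resubmit each $p_s$ until it has been played $\hat x_s$ times in total. Order these extra rounds by Lemma 2.3(b).

3. Replace $N$ by $N^2$ and start a new block.

*Proof of Theorem 2.* We first check that the block is well defined. The matrix with columns $\langle p_t,a_t\rangle\mathbf 1$ has norm at most 1. So the $b_t$ that pass the check have norm at most $2g$. The incidence matrix of intervals and indices has $\lambda$ ones per column, so the $v_t$ have norm at most $2g\sqrt\lambda$. The choice of $p_t$ gives $\langle v_t,\bar w_t\rangle=0$. Thus Lemmas 2.1 and 2.2 apply, with

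$$\Omega=O\big(g\lambda^4\ln^2(2mN)\big).$$

Since $(k+\frac12)\beta\le\frac12$, the numbers to be rounded lie in $[k,k+1]$. Just before the correction of $I$, each $p_s$ with $s\in I$ has been played $k-1$ or $k$ times. So it needs 0, 1 or 2 extra rounds.

Next we bound the sum of the vectors $b_s$ over the rounds of one block. Let $S(I)=\sum_{s\in I}\hat x_sb_s$ be the contribution of $I$ just after its correction, and let $S(\{t\})=b_t$. Put $D=10g\sqrt{2\ln(4m)}$. The coordinates $(i,I)$ of Lemma 2.2 give $\sum_{s\in I}c_sb_s\ge-\Omega\mathbf 1$. Hence

$$S(I)\ge-R\mathbf 1,\qquad R=\lambda\Omega+D. \tag{5}$$

This also holds for singletons, because $R\ge2$.

Consider any moment in the block. Let $I$ be the interval being corrected, or $I=\{t\}$ if step $t$ has just been explored. The indices before $I$ split into at most $\lambda$ maximal dyadic intervals. The parent of each one strictly contains $I$, so it has not yet been corrected. Each of these intervals therefore contributes at least $-R\mathbf 1$.

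If $I$ has halves $I_1$ and $I_2$, its correction takes at most $2N$ rounds. By Lemma 2.3(b), its current contribution is within $2D\lambda$ of

$$(1-\rho)\big(S(I_1)+S(I_2)\big)+\rho S(I)\ \ge\ -2R\mathbf 1$$

for some $\rho\in[0,1]$. A round that fails the check contributes at least $-2\cdot\mathbf 1$. So at every moment, every coordinate of the sum over the block is at least

$$-(\lambda+2)R-2D\lambda-2\ \ge\ -C_1\,g\,(\log_2N)^6\ln^2(2mN) \tag{6}$$

for an absolute constant $C_1$.

The absolute value of the right side of (6) at least doubles from one block to the next. The bound for all blocks together is therefore at most twice the bound for the last one. At round $n$ we have $g\le2\gamma^{(n)}$ and $N\le\max(4,n^2)$. Finally, $a_s-\theta^*\mathbf 1\ge b_s$, because every edge is at least $\theta^*$. Summing over the $n$ rounds and dividing by $n$ gives (1). □

The theorem counts rounds, and a round costs more than in ε-Adaboost. The mean (4) can be estimated by sampling convex programs, since Lemma 2.2 tolerates an $L_1$ error of $1/N$. The $c_s$ solve a linear program, $\gamma_2$ is a semidefinite program, and Banaszczyk's theorem has an algorithmic version up to constants [19]. We do not analyze the running time further.

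## 5 Lower Bounds

We first show that (1) is optimal up to its logarithms. These bounds hold even for a booster that knows all of $\mathcal H$.

**Theorem 3.**

*(a) For every $r\ge1$ there is a problem with $m=3(3^r-1)$ examples, $\pm1$-valued hypotheses and $\theta^*=1/3$, on which every ε-Boost algorithm has $\theta_n\le\theta^*-\sqrt m/(8n)$ for a set of $n$ of density at least $1/3$.*

*(b) Let $A$ be any nonzero matrix with $m$ rows and entries in $[-1,1]$. From a submatrix of $A$ one can build a problem with $\theta^*=1/2$ and factorization norm at most $\gamma_2(A)+1$, on which every ε-Boost algorithm has*

$$\theta_n\le\theta^*-\frac{c\,\gamma_2(A)}{n\ln(2m)}$$

*for a set of $n$ of density at least $1/2$. Here $c>0$ is absolute.*

*Proof.* (a) Put $q=3^r$. The hypotheses are the points $x\in\mathbb F_3^r$. The examples are the pairs $(\xi,b)\in\mathbb F_3^r\times\mathbb F_3$ with $\xi\ne0$. Hypothesis $x$ errs on $(\xi,b)$ exactly when $\xi\cdot x=b$. The uniform distributions on both sides show that $\theta^*=1/3$.

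Suppose $x$ has been chosen $n/q+u_x$ times, so that $\sum_xu_x=0$. Put $E(\xi,b)=\sum_{\xi\cdot x=b}u_x$. Then $n(\theta^*-\theta_n)=2\max E$. A nonzero vector is orthogonal to exactly $q/3-1$ nonzero vectors, so

$$\sum_{\xi\ne0}\sum_bE(\xi,b)^2=(q-1)\|u\|_2^2-(q/3-1)\|u\|_2^2=\tfrac{2q}3\|u\|_2^2 .$$

Some $\xi$ therefore has $\sum_bE(\xi,b)^2\ge\frac23\|u\|_2^2$. Three numbers with sum zero and maximum $\mu$ have sum of squares at most $6\mu^2$. Hence $\max E\ge\|u\|_2/3$.

If $n/q$ is at distance at least $1/3$ from the integers, then $\|u\|_2\ge\sqrt q/3$. For such $n$ we get $n(\theta^*-\theta_n)\ge2\sqrt q/9\ge\sqrt m/8$.

(b) Matoušek, Nikolov and Talwar [8] proved that $A$ has a $k\times k$ submatrix $B$ with $|\det B|^{1/k}\ge c'\gamma_2(A)/\ln(2m)$, for an absolute $c'>0$. Let $B_1,\dots,B_k$ be its columns and let $B_0=0$. Choose positive $\alpha_1,\dots,\alpha_k$ with sum below 1 such that $1,\alpha_1,\dots,\alpha_k$ are linearly independent over $\mathbb Q$. Take $2k$ examples and the margin vectors

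$$\tfrac12\mathbf 1+\tfrac14\,(B_j-B\alpha,\ B\alpha-B_j),\qquad j=0,\dots,k.$$

The norm bound follows from the triangle inequality. The weights $(1-\sum_j\alpha_j,\alpha)$ give every example margin $1/2$, and mirrored examples always have average margin $1/2$. So $\theta^*=1/2$.

If $x\in\mathbb Z^k$ lists how often hypotheses $1,\dots,k$ were chosen, then $n(\theta^*-\theta_n)=\frac14\|B(x-n\alpha)\|_\infty$. The polytope $\{z:\|Bz\|_\infty\le\frac14|\det B|^{1/k}\}$ has volume $2^{-k}$. By Weyl's equidistribution theorem, $n\alpha$ avoids all its integer translates for a set of $n$ of density at least $1/2$. For these $n$ we have $n(\theta^*-\theta_n)\ge|\det B|^{1/k}/16$. □

The improvement also cannot come from a sharper analysis of the exponential loss.

**Theorem 4.** *For every $n$ and $\varepsilon>0$ there is a problem with two examples on which ε-Adaboost has $\theta_n\le\theta^*-1/(20\sqrt n)$.*

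*Proof.* Suppose $\varepsilon\ge1/\sqrt n$, and put $\tau=\frac12\tanh(\varepsilon/2)$. Take the margin vectors $a=\frac12(\tau+1,\tau-1)$, $-a$ and $\frac\tau4\mathbf 1$. Under uniform weights, $a$ has the largest edge $\tau/2$. After one step, $-a$ has the largest edge $\tau/2$. The algorithm alternates between the two, so $\theta_n\le0$, while $\theta^*\ge\tau/4\ge1/(20\sqrt n)$.

Suppose $\varepsilon<1/\sqrt n$. Take the margin vectors $(1,0)$ and $(\frac14,\frac14)$, so $\theta^*=1/4$. The first is chosen in the first $\min(n,\lceil(\ln3)/\varepsilon\rceil)\ge\sqrt n$ rounds. The second example then has margin at most $\theta^*-1/(4\sqrt n)$. □

On these problems ε-Boost.repeat has gap $\tilde O(1/n)$.

## 6 Conclusion

We have studied how fast a booster with equal forward steps can approach the maximum margin. First, suitable example weights give the gap $\tilde O(\gamma/n)$ at every round, which is at most $\tilde O(\sqrt m/n)$ in general and $\tilde O(\sqrt d/n)$ for stumps. Second, the dependence on $\gamma$ and $n$ is optimal up to logarithms. Third, the exponential loss cannot attain it for any step size.

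The logarithmic factors are large. When $\gamma^{(n)}$ is close to $\sqrt n$, they make (1) weaker than the bound of [1]. Three questions remain open: 1) whether the gap $O(\sqrt m/n)$ is attainable with no logarithms; 2) whether a round can be made as cheap as in ε-Adaboost; 3) how the algorithm behaves on real data, where we have not tested it.

## A Appendix: Proof

### A.1 Lemma 2.1

*Step 1: controlling the trace.* Given vectors $b_1,b_2,\dots$, put $Y_0=0$. Let $y_t\ge0$ be the least number such that

$$b_tb_t^\top\preceq X_t:=Y_t^{1/2},\qquad\text{where }Y_t=Y_{t-1}+y_tb_tb_t^\top .$$

The square root is continuous and operator monotone. So $y_t$ exists, since $\|b_t\|_2^2$ is large enough, and the $X_t$ increase.

For $0<y<y_t$, the matrix $Y(y)=Y_{t-1}+yb_tb_t^\top$ has a fixed range that contains $b_t$. Taking inverses on this range, minimality of $y_t$ gives

$$\frac{d}{dy}\operatorname{tr}Y(y)^{1/2}=\frac12\,b_t^\top Y(y)^{-1/2}b_t>\frac12 .$$

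Hence $\sum_{s\le t}y_s\le2\operatorname{tr}X_t$.

Suppose $B=(b_1,\dots,b_t)$ has at most $r$ nonzero rows. Take an optimal factorization $B=UV$ in which $U$ vanishes on the other rows. The trace of $X_t$ is the nuclear norm of $B\operatorname{diag}(\sqrt{y_s})$, so

$$\operatorname{tr}X_t\le\|U\|_F\,\|V\operatorname{diag}(\sqrt{y_s})\|_F\le\gamma_2(B)\Big(r\sum_sy_s\Big)^{1/2}.$$

The two estimates together give

$$\operatorname{tr}X_t\le2r\,\gamma_2(B)^2. \tag{7}$$

*Step 2: growing sets.* Let $e_1\le e_2\le\cdots$ be indicator vectors of growing sets of rows, and let $e_0=0$. For a dyadic interval $I=\{s+1,\dots,s'\}$ put $f_I=e_{s'}-e_s$, and define

$$P_t=\lambda\sum_{I\subseteq\{1,\dots,t\}}f_If_I^\top .$$

These matrices increase, and $P_t$ is known at time $t$. The vector $e_t$ is a sum of at most $\lambda$ of the $f_I$, so $e_te_t^\top\preceq P_t$ by Cauchy–Schwarz. Each row belongs to at most $\lambda$ of the $f_I$, so $(P_t)_{ii}\le\lambda^2$. In particular, $\gamma_2(e_1,\dots,e_t)\le\lambda$.

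*Step 3: levels.* Let $R^0_t$ be the set of all rows. At time $t$, process the levels $k=0,1,\dots$ in order. Let $e_t^k$ be the indicator of $R_t^k$. Feed $b_t^k=e_t^k\circ v_t$ to the $k$-th copy of Step 1, obtain $X_t^k$, and put

$$R_t^{k+1}=\{i:(X_t^k)_{ii}>4g^2\lambda^2\}.$$

These sets grow with $t$. The matrix $X_t^k$ is supported on $R_t^k$, so $R_t^{k+1}\subseteq R_t^k$.

By Step 2, $\gamma_2(b_1^k,\dots,b_t^k)\le g\lambda$. Then (7) gives $|R_t^{k+1}|\le|R_t^k|/2$. So $R_t^L$ is empty for $L=1+\lfloor\log_2M\rfloor$. With $z_t^k=e_t^k-e_t^{k+1}$, we get

$$v_t=\sum_{k<L}z_t^k\circ b_t^k .$$

Let $\Pi_s^k$ be the coordinate projection onto the complement of $R_s^{k+1}$, and let $P_t^k$ be the matrix of Step 2 for level $k$. Define

$$\tilde X_t^k=\sum_{s\le t}\Pi_s^k\,(X_s^k-X_{s-1}^k)\,\Pi_s^k,\qquad Q_t^k=2(P_t^k+P_t^{k+1}).$$

Both are positive semidefinite and increase with $t$. Their diagonal entries are at most $4g^2\lambda^2$ and $4\lambda^2$ respectively. Also, $\tilde X_t^k$ agrees with $X_t^k$ on the rows and columns outside $R_t^{k+1}$.

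Dropping the indices, we have $zz^\top\preceq Q$. The Schur product theorem gives

$$(z\circ b)(z\circ b)^\top\preceq(zz^\top)\circ X=(zz^\top)\circ\tilde X\preceq Q\circ\tilde X .$$

Put $\Sigma_t=L\sum_{k<L}Q_t^k\circ\tilde X_t^k$. It increases with $t$, again by the Schur product theorem. It dominates $v_tv_t^\top$ by Cauchy–Schwarz, and its diagonal entries are at most $16g^2\lambda^4L^2\le\Gamma^2$. □

### A.2 Lemma 2.2

We show that

$$\mathbb EF_t(Z_t)\ge\mathbb EF_{t-1}(Z_{t-1})-6/N. \tag{8}$$

Write $F=F_{t-1}$, $w(\cdot)=w_{t-1}(\cdot)$, $Z=Z_{t-1}$ and $v=v_t$. Put $\Delta=\Sigma_t-\Sigma_{t-1}$ and $\delta=\operatorname{diag}\Delta$. Then $Z_t$ has the law of $Z+\zeta$, where $\zeta$ is an independent Gaussian vector with covariance $\sigma^2\Delta$ and mean $(\sigma^2+45)\eta\delta$.

Since $vv^\top\preceq\Sigma_{t-1}+\Delta$, we can write

$$v=v'+v'',\qquad v'=\Sigma_{t-1}^{1/2}x,\qquad v''=\Delta^{1/2}y,\qquad\|x\|_2^2+\|y\|_2^2\le1 .$$

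In particular, $|v_i''|\le\sqrt{\delta_i}$ and $\eta\sqrt{\delta_i}\le1/\sigma\le1/90$.

Let $J_z$ be the objective that defines $F(z)$. It is a convex function plus $1/\eta$ times the negative entropy. Optimality of $w(z)$ therefore gives

$$J_z(u)\ge F(z)+\tfrac1\eta\,\mathrm{KL}(u\,\|\,w(z))\qquad(u\in\mathcal P^M). \tag{9}$$

We also use the variational inequality for relative entropy, together with $e^s\le1+s+s^2$ for $s\le1$. For $u,w\in\mathcal P^M$ and $f\le\mathbf 1$ they give

$$\langle f,u\rangle-\mathrm{KL}(u\|w)\le\ln\sum_iw_ie^{f_i}\le\sum_iw_i(f_i+f_i^2). \tag{10}$$

The first inequality holds for every $f$.

*Step 1: splitting the move.* Fix $z$. Put $w=w(z)$, $w'=w(z+4v')$ and $c=1+\beta\operatorname{sign}\langle v,w\rangle\in[0,2]$. By (3) and the concavity of $F$,

$$F_t(z+\zeta)\ge F(z+\zeta+cv)\ge\tfrac12F(z+2cv')+\tfrac12F(z+2cv''+2\zeta). \tag{11}$$

*Step 2: the part $v''$.* By (9) and the first inequality in (10),

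$$F(z+h)\ge F(z)-\tfrac1\eta\ln\sum_iw_ie^{-\eta h_i}\qquad\text{for every }h .$$

Take $h=2cv''+2\zeta$. Then $\mathbb E_\zeta e^{-\eta h_i}=e^{f_i}$ with $f_i=-2c\eta v_i''-90\eta^2\delta_i$, and $|f_i|\le5\eta\sqrt{\delta_i}\le1$. Jensen's inequality and (10) give

$$\mathbb E_\zeta F(z+2cv''+2\zeta)\ge F(z)+2c\langle v'',w\rangle+65\eta\langle\delta,w\rangle. \tag{12}$$

*Step 3: the part $v'$.* Put $K=4\langle v',w-w'\rangle$. Optimality of $w'$ gives $K\ge J_z(w')-J_z(w)$. So by (9), $K\ge\mathrm{KL}(w'\|w)/\eta\ge0$.

The function $s\mapsto F(z+sv')$ is concave, and its slope at $s=4$ is $\langle v',w'\rangle$. Since $0\le2c\le4$,

$$F(z+2cv')\ge F(z)+2c\langle v',w'\rangle\ge F(z)+2c\langle v',w\rangle-K. \tag{13}$$

Inequality (10) with $f=8\eta v''$ and $u=w'$ gives $8\langle v'',w'-w\rangle\le K+64\eta\langle\delta,w\rangle$. We also have $K=4\langle v,w-w'\rangle+4\langle v'',w'-w\rangle$. Therefore

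$$K\le8\langle v,w-w'\rangle+64\eta\langle\delta,w\rangle. \tag{14}$$

Combining (11)–(14),

$$\mathbb E_\zeta F_t(z+\zeta)\ge F(z)+\langle v,w\rangle+\beta|\langle v,w\rangle|-4\langle v,w-w'\rangle. \tag{15}$$

*Step 4: averaging over $Z$.* Put $X=\langle v,w(Z)\rangle$. Then $|X|\le2$ and $\mathbb EX=\langle v,\bar w_t\rangle\ge-2/N$.

Write $Z=\mathbb EZ+\sigma\Sigma_{t-1}^{1/2}\xi$ with $\xi$ a standard Gaussian vector. Adding $4v'$ to $Z$ shifts $\xi$ by $4x/\sigma$. A change of measure gives

$$\mathbb E\langle v,w(Z+4v')\rangle=\mathbb E[X\Lambda],\qquad\Lambda=e^{\rho G-\rho^2/2},$$

where $G$ is a standard normal variable and $\rho=4\|x\|_2/\sigma\le4/\sigma$.

On the event $|G|\le3\sqrt{\ln N}$ we have $|\ln\Lambda|\le0.14\beta$, hence $|1-\Lambda|\le\beta/4$. The complementary event has probability at most $2N^{-9/2}\le N^{-4}$. Also $\mathbb E(1-\Lambda)^2=e^{\rho^2}-1\le1$. Cauchy–Schwarz on the complementary event gives

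$$\mathbb E[X(1-\Lambda)]\le\tfrac\beta4\,\mathbb E|X|+2N^{-2}\le\tfrac\beta4\,\mathbb E|X|+1/N .$$

Now average (15) over $z=Z$. The terms in $\mathbb E|X|$ cancel, and (8) follows.

*Step 5: conclusion.* We have $F_0(0)=-\sigma\Gamma\ln M$, so (8) gives $\mathbb EF_t(Z_t)\ge-\sigma\Gamma\ln M-6$. On the other hand, for each fixed $w\in\mathcal P^M$, (3) gives

$$\mathbb EF_t(Z_t)\le(\sigma^2+45)\eta\Gamma^2+\sum_{s\le t}\big(\langle v_s,w\rangle+\beta|\langle v_s,w\rangle|\big).$$

Since $(\sigma^2+45)\eta\Gamma^2+6\le2\sigma\Gamma$, we obtain

$$\min_{w\in\mathcal P^M}\ \max_{c\in[1-\beta,1+\beta]^t}\Big\langle\sum_sc_sv_s,\ w\Big\rangle\ge-\Omega .$$

The minimax theorem lets us exchange the minimum and the maximum, which proves the lemma. □

### A.3 Lemma 2.3

We use Banaszczyk's theorem [17]: if a closed convex set $K$ has standard Gaussian measure at least $1/2$, then any finite list of vectors of Euclidean norm at most 1 has a signed sum in $5K$.

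Factor the matrix of the $b_s$ as $UV$, and take $K=\{y:\|Uy\|_\infty\le g\sqrt{2\ln(4m)}\}$. Its measure is at least $1/2$ by the union bound. Applying the theorem to columns of $V$ shows that every sublist of the $b_s$ has a signed sum of maximum norm at most $D$.

(a) We follow [18]. We may take $k=0$. Suppose first that all $x_s$ are multiples of $2^{-j}$. Sign the vectors whose $x_s$ is an odd multiple of $2^{-j}$, and add $\pm2^{-j}$ to these $x_s$ accordingly. This removes one binary digit, keeps $x$ in $[0,1]^r$, and moves $\sum_sx_sb_s$ by at most $2^{-j}D$. Repeating gives an integer vector with total error at most $D$. General $x$ follow by taking limits, since there are only finitely many candidates for $\hat x$.

(b) Pad the list with zero vectors to length $2^j$, where $j=\lceil\log_2r\rceil$. Pair the vectors arbitrarily. The differences within pairs have factorization norm at most $2g$. Signing them splits the list into two equal halves whose sums differ by at most $2D$. So the sum of each half is within $D$ of half the total.

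Split each half in the same way, and continue down to single vectors. A part at depth $i$ has sum within $D(1+\frac12+\cdots)\le2D$ of $2^{-i}$ times the total. In the resulting order, each proper initial segment is a disjoint union of at most $j$ parts, which gives the bound. Removing the zero vectors creates no new partial sums. □

## B Reference

1. Y. Xi and Z. Xiang. New results on boosting with $L_1$ regularization. COS511 term project.
2. T. Zhang and B. Yu. Boosting with early stopping: convergence and consistency. *Annals of Statistics* 33, 2005.
3. M. Telgarsky. Margins, shrinkage, and boosting. *ICML*, 2013. arXiv:1303.4172.
4. R. M. Freund, P. Grigas, and R. Mazumder. AdaBoost and forward stagewise regression are first-order convex optimization methods. arXiv:1307.1192, 2013.
5. G. Rätsch and M. K. Warmuth. Efficient margin maximizing with boosting. *Journal of Machine Learning Research* 6:2131–2152, 2005.
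6. P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing* 44, 2015.
7. A. Grønlund, K. G. Larsen, and A. Mathiasen. Optimal minimal margin maximization with boosting. *ICML*, 2019. arXiv:1901.10789.
8. J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020.
9. A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research* 35:52–78, 2010.
10. B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
11. D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.
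12. N. Harvey and S. Samadi. Near-optimal herding. *COLT*, 2014.
13. A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71, 2005.
14. N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.
15. A. Nikolov, H. Tang, and J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. Preprint, 2026. Cited from memory, for credit only.
16. J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research* 12, 2011.
17. W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms* 12, 1998.
18. L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7, 1986.
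19. N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018.
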